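# Selecting Anchor Rows from a Noisy Separable Matrix — a Nearly Tight Trade-off under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A row-normalized nonnegative matrix is *separable* if all of its rows lie in the convex hull of $r$ of them, the *anchors*. Suppose that each row is perturbed by at most $\epsilon$ in $\ell_1$-norm. Arora, Ge, Kannan and Moitra showed how to select, in polynomial time, $r$ rows that approximately generate the perturbed matrix $M'$. They require every anchor to be at distance $\alpha\gtrsim\sqrt\epsilon$ from the convex hull of the others.

We study what row selection can achieve without this condition. Fix constants $1\le a<2$ and $b>0$, allow the algorithm $R=r^a$ rows, and put $c=2-a-2b$. We prove the following.

1. Under the randomized Exponential Time Hypothesis, if $0<\delta<c$ then error $r^b\epsilon$ cannot be achieved in time $|M'|^{O(r^{c-\delta})}$. This holds even when $\alpha\ge\epsilon/3$.
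2. Under the same hypothesis, error $\epsilon r/(\sqrt R\log^{100}r)$ cannot be achieved in polynomial time.
3. Randomized algorithms match both bounds, up to an arbitrarily small power of $r$ in the exponent of the first and a polylogarithmic factor in the error of the second.

The lower bounds apply to algorithms that output rows of the input. They do not apply to arbitrary nonnegative factorizations.

## 1 Introduction

A nonnegative factorization $M=AW$ of inner-dimension $r$ is *separable* if $r$ rows of $A$ form an identity matrix. Throughout, the rows of $M$, $A$ and $W$ have unit $\ell_1$-norm. The rows of $W$ then occur among the rows of $M$. In a topic model, these anchors correspond to words that are used by a single topic.

We call a nonnegative $n\times m$ matrix $M'$ *$(r,\epsilon)$-separable* if each of its rows is within $\ell_1$-distance $\epsilon$ of the corresponding row of such an $M$, with inner-dimension at most $r$. The *error* of a set of rows of $M'$ is the largest $\ell_1$-distance from a row of $M'$ to the convex hull of the set. The perturbed anchors have error at most $2\epsilon$, so exhaustive search finds a good set after $n^{r}$ trials.

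Arora, Ge, Kannan and Moitra [1, Section 5.1] avoid this search when $W$ is *$\alpha$-robust simplicial*, which means that each of its rows is at distance at least $\alpha$ from the convex hull of the others. If $20\epsilon/\alpha+13\epsilon<\alpha$, they select $r$ rows with error $10\epsilon/\alpha+7\epsilon$ in polynomial time. Later algorithms based on linear programming [3, 10] and on successive projections [11] also select rows, and their guarantees also depend on the conditioning of $W$. In the noiseless case, however, no such condition is needed.

**Question 1.1.** How small an error can row selection guarantee in polynomial time when $W$ is badly conditioned?

The closest earlier work comes from computational geometry. Suppose that $r$ points of a set in the Euclidean unit ball of $\mathbb R^m$ have error $\epsilon$. Blum, Har-Peled and Raichel [4] find $O(mr\log r)$ points with the same error, using Clarkson's method [7]. They also find $O(r\epsilon^{-2/3})$ points with error $O(\epsilon^{1/3})$. Van Buskirk, Raichel and Ruozzi [20] treat conic hulls and prove that the exact optimization problems are $d$-SUM-hard. These results give up both accuracy and inner-dimension, and they leave open how much has to be given up.

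**Question 1.2.** How does the error improve if we allow extra rows, or extra time?

### 1.1 Our Results

An *$(R,\rho)$-selection algorithm* is given $r$, $\epsilon>0$ and a rational $(r,\epsilon)$-separable matrix $M'$. With probability at least $2/3$ it returns at most $R$ rows with error at most $\rho\epsilon$. We write $|M'|$ for the bit length of the input. The *randomized Exponential Time Hypothesis* (ETH) asserts that for some $\delta>0$, no bounded-error algorithm solves 3-SAT on $N$ variables in time $O(2^{\delta N})$ [13].

Both questions are governed by the quantity $r^2/(\rho^2R)$. Our main result says that, up to an arbitrarily small power of $r$, it is a lower bound on the exponent of the running time.

**Theorem 1.3.** *Assume randomized ETH. Fix rationals $a\ge1$ and $b>0$ with $c=2-a-2b>0$, and fix $0<\delta<c$. No $(r^a,r^b)$-selection algorithm runs in time $|M'|^{O(r^{c-\delta})}$.*

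For instance, selecting $r$ rows with error $O(\epsilon)$ needs an exponent of $r^{1-o(1)}$, so exhaustive search is nearly optimal. At the boundary $c=0$ we obtain a finer bound.

**Theorem 1.4.** *Assume randomized ETH and fix a rational $1\le a<2$. No polynomial-time algorithm is an $(r^a,\ r^{1-a/2}/\log_2^{100}r)$-selection algorithm for all large $r$.*

Both theorems remain true for inputs that have at most $4r$ columns and for which $W$ is $(\epsilon/3)$-robust simplicial. Thus the noise condition of [1] cannot be relaxed to $\epsilon\le3\alpha$ without these losses.

The proofs rest on a proof system that stays sound when the prover may give many answers at each position, possibly far more than the length of the proof. We build it from the hash trees and random challenges of Kilian [14] and Micali [15]. No cryptographic assumption is needed, because a prover who selects few rows can use only few hash inputs. We then turn the sharing of answers into cancellation among rows. Trade-offs between time and approximation were obtained earlier for independent set, from sparsified PCPs [6].

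Next we show that the lower bounds are nearly tight.

**Theorem 1.5.** *There is an absolute constant $C$ such that the following holds for each fixed $0<b\le1$. For integers $R\ge r\ge2$ and $\rho\ge r^b$, there is a randomized $(R,O(\rho\log^Cr))$-selection algorithm that runs in time $|M'|^{O(t)}$, where*
$$t=\left\lceil \frac{r^2}{\rho^2R}\right\rceil .$$
*The hidden constants depend on $b$.*

So under randomized ETH, the best exponent in Theorem 1.3 is $r^{c\pm o(1)}$. For $R=r^a$ with $1\le a<2$, the best polynomial-time error is $\epsilon r/\sqrt R$ up to polylogarithmic factors.

The algorithm extends the linear program of Bittorf, Recht, Ré and Tropp [3] with variables for sets of $t$ rows. Its analysis uses an entropy increment, in the spirit of correlation rounding [2]. Its last step adapts the center-capturing idea that Panigrahy and Vishwanathan [17] used for asymmetric $k$-center.

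Section 2 proves the lower bounds and Section 3 gives the algorithm. We write $x_1,\dots,x_n$ for the rows of $M'$. All distances are in $\ell_1$.

## 2 Strong Intractability of Row Selection

A 3-CNF formula has *size* $N$ if it has at most $N$ variables and at most $N$ clauses. We use the following consequence of the sparsification lemma [13] and Dinur's PCP of quasilinear length [8].

**Theorem 2.1.** *There is a constant $\gamma>0$ with the following property. Call a formula* far *if every assignment violates at least a $\gamma$ fraction of its clauses. Under randomized ETH, for no $\delta>0$ can a bounded-error algorithm distinguish satisfiable formulas of size $N$ from far ones in time $2^{O(N^{1-\delta})}$.*

The reduction has an integer parameter $d\ge2$. In this section hidden constants may depend on $d$ and $\gamma$, and $N$ is sufficiently large.

**Theorem 2.2.** *Let $r=2^L$, and let $\nu=\Theta(L^{2d}N^{1/d})$ be the integer defined in Section 2.1. Suppose that*
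$$R\ge r\qquad\text{and}\qquad 1\le\rho\le \frac{r}{\nu^4\sqrt{RN}}.$$
*There is a randomized reduction, running in time $2^{O(\nu^2)}$, that maps a formula of size $N$ to a matrix $M'$ with at most $4r$ columns, a number $\epsilon$, and a list of points $o_g$, with these properties.*

- ***Completeness.*** *If the formula is satisfiable, then with probability at least $0.9$ the matrix $M'$ is $(r,\epsilon)$-separable with an $(\epsilon/3)$-robust simplicial $W$, and every $o_g$ is within $\epsilon$ of the convex hull of the rows.*
- ***Soundness.*** *If the formula is far, then with probability $1-o(1)$, for every set of at most $R$ rows some $o_g$ is at distance more than $(\rho+1)\epsilon$ from its convex hull.*

The hypotheses imply $N\le r\le R$.

### 2.1 The Gadget

Let $q$ be a positive integer with $qN\le r$. We construct a family of sets called *views*, each having one of $q$ *colors*. A satisfying assignment will give many views that share their elements evenly across the colors. For a far formula, substantial sharing will be impossible.

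Put $D=\lceil N^{1/d}\rceil$, $H=8D$ and $\Sigma=\{0,1\}^{3L}$, and index the variables by strings in $[D]^d$. A *block* is an element of $\Sigma^D$. Choose independent uniformly random functions $h_1,\dots,h_H:\Sigma^D\to\Sigma$.

**Claim 2.3.** *With probability $1-o(1)$, every nonempty set $U$ of at most $r$ blocks contains a block $y$ such that, for at least half of the indices $j$, the value $h_j(y)$ differs from $h_j(y')$ for all other $y'\in U$.*

**Proof:** Fix $U$ with $|U|=u$ and expose the $Hu$ hash values in order. If $U$ has no such block, more than $Hu/2$ of these values take part in a collision. Hence at least $Hu/4=2Du$ of them repeat an earlier value of the same function. Each repetition has conditional probability at most $r^{-2}$, so this event has probability at most $2^{Hu}r^{-4Du}$. There are at most $r^{3Du}$ sets $U$, and $\sum_{u\ge1}(256/r)^{Du}=o(1)$. ∎

A *position* of level $l\in\{0,\dots,d-1\}$ is a pair $(\pi,\sigma)\in[D]^{d-1-l}\times[H]^l$. There are $O(N)$ positions, and those of level $d-1$ are called *roots*. An *item* is a position together with a block.

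Blocks are read as follows. The first bit of the $i$-th symbol at $(\pi,\emptyset)$ is the value of the variable $\pi i$. The *hash relation* between positions $(\pi i,\sigma)$ and $(\pi,\sigma j)$ says that the $i$-th symbol of the block at $(\pi,\sigma j)$ equals $h_j$ of the block at $(\pi i,\sigma)$. A truth assignment therefore gives an *honest* block at every position: pad its bits with zeros at level $0$ and hash upwards.

We create $qN$ *slots*, $N$ of each color. Each slot $s$ independently draws $2L$ uniform indices from $[H]$, which form a set $J_s$.

**Claim 2.4.** *With probability $1-o(1)$, for every $X\subseteq[H]$ with $|X|\le H/2$, fewer than $H$ slots have $J_s\subseteq X$.*

**Proof:** A given slot has $J_s\subseteq X$ with probability at most $r^{-2}$. There are at most $r$ slots, so the failure probability is at most $2^H(r\cdot r^{-2})^H$. ∎

A *commitment* for a slot $s$ assigns a block to each root $(\emptyset,\sigma)$ with $\sigma\in J_s^{d-1}$. Let $\mathcal I$ be the number of items, and let $\mathcal P=r\,2^{3LD(2L)^{d-1}}$, which bounds the number of pairs (slot, commitment). Choose $w=O(L^dD)$ so that
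$$\mathcal I\,\mathcal P\,e^{-\gamma w}\le 1/r. \tag{1}$$
For each pair (slot, commitment), independently draw a *challenge* consisting of $w$ independent uniformly random clauses.

**Definition 2.5.** A *view* consists of a slot $s$, a commitment for $s$, and one item at each position $(\pi,\sigma)$ such that

- every entry of $\sigma$ lies in $J_s$, and
- $\pi$ is a prefix of a variable in the challenge of this slot and commitment.

Its root items must agree with the commitment, all hash relations between its items must hold, and its items of level $0$ must satisfy every clause of the challenge. The color of the view is the color of $s$.

A view has at most $3wd(2L)^{d-1}$ items. Put $\nu=C_1L^{2d}D$, with an integer constant $C_1$ large enough that

- every view has at most $\nu$ items,
- $\nu\ge H$ and $2^\nu\ge r^2\mathcal I$, and
- the number of positions is at most $N\nu/L$.

All views can then be listed in time $2^{O(\nu^2)}$.

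**Lemma 2.6.** *Suppose that the formula is satisfiable. With probability at least $0.9$ we can choose one view for each slot so that the following holds. If $m_{z,\chi}$ is the number of chosen views of color $\chi$ that contain the item $z$, and $m_z=\max_\chi m_{z,\chi}$, then $\sum_z m_z\le30N\nu$.*

**Proof:** Fix a satisfying assignment and condition on the hash functions. For each slot choose the view made of honest blocks. The item sets of these views are independent and identically distributed.

For an honest item $z$, the count $m_{z,\chi}$ is thus binomial, with a mean $\mu_z$ that does not depend on $\chi$. Moreover $\sum_z\mu_z\le N\nu$. By Jensen's inequality,
$$\mathbb E\,m_z\le\ln\sum_\chi\mathbb E\,e^{m_{z,\chi}}\le L+2\mu_z .$$
There is one honest item per position, so $\mathbb E\sum_zm_z\le3N\nu$. Now apply Markov's inequality. ∎

**Lemma 2.7.** *Suppose that the formula is far. With probability $1-o(1)$ the following holds for every family of at most $r$ views. Each item can be given a list of at most $\nu$ colors so that every view in the family has an item that lists its color.*

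**Proof:** We first define a decoder. It is given an ordered set $U'$ of items, a slot $s$ and a commitment. It places the committed blocks at the roots and works downwards, through the positions whose second coordinate has all entries in $J_s$.

At $(\pi i,\sigma)$ it considers the items of $U'$ at that position which satisfy the hash relations with the blocks already placed at $(\pi,\sigma j)$, for all $j\in J_s$. It places the last such item, or the zero block if there is none. Level $0$ then gives a truth assignment. Say that the pair (slot, commitment) *passes* for $U'$ if this assignment satisfies the pair's challenge.

The decoder does not look at the challenges. So for fixed $U'$, hash functions and sets $J_s$, the pairs pass independently, each with probability at most $e^{-\gamma w}$. If $|U'|=u$, the probability that at least $u$ pairs pass is at most $(\mathcal Pe^{-\gamma w})^u$. There are at most $\mathcal I^u$ ordered sets of size $u$. By (1), with probability $1-o(1)$,
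$$\text{fewer than }|U'|\text{ pairs pass for }U',\quad\text{for every nonempty ordered set }U'. \tag{2}$$

Assume (2) and the conclusions of Claims 2.3 and 2.4. Let $U$ be the set of items in the given family. It has at most $r$ items at each position.

At each position, order the items by repeatedly removing the block provided by Claim 2.3. Every $z\in U$ then has a set $X_z$ of at most $H/2$ indices such that each $h_j$ with $j\notin X_z$ separates $z$ from all later items at its position. Extend these orders to a total order on $U$.

Let $z$ list the colors of the slots with $J_s\subseteq X_z$. There are fewer than $H$ of these. This takes care of every view except the *clean* ones, in which every item $z$ has $J_s\not\subseteq X_z$.

Consider a clean view whose items lie in a subset $U'\subseteq U$, and give $U'$ the inherited order. We claim that the decoder, run on the slot and commitment of this view, reproduces all its items. This is true at the roots. Below the roots, by induction, the item $z$ of the view satisfies the required hash relations. No later item satisfies them all, because some $j\in J_s\setminus X_z$ separates it from $z$. So the decoder places $z$.

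It follows that distinct clean views inside $U'$ give distinct passing pairs. By (2), any nonempty collection of clean views from the family contains more items than it has views. Hall's theorem assigns to each clean view a private item that it contains. Add the color of the view to that item's list. Every list now has at most $H\le\nu$ colors. ∎

### 2.2 The Reduction

Set
$$k=N\left\lceil\sqrt{2\nu R/N}\right\rceil,\qquad q=\left\lfloor \frac r{2k}\right\rfloor .$$
Since $N\le R$, we have $k\le3\sqrt{\nu RN}$. The hypothesis on $\rho$ therefore gives
$$k^2\ge2\nu RN,\qquad 2kq\le r,\qquad q\ge\rho\,\nu^{7/2}/12\ge2\nu^3. \tag{3}$$
Build the gadget with $q$ colors.

There are far too many items to give each one its own coordinates. We therefore assign to each item $z$ a multiset $B_z$ of $\nu$ independent uniform *buckets* from $[k]$.

**Claim 2.8.** *With probability $1-o(1)$, the items in any set of at most $k/2$ items can be given distinct buckets $\beta(z)\in B_z$.*

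**Proof:** If Hall's condition fails, then some $u\le k/2$ items have all their buckets in a set of size $u$. This has probability at most $\sum_{u\ge1}(\mathcal I\,k\,2^{-\nu})^u=o(1)$. ∎

We make $k/N$ copies of the gadget, called *clusters* and indexed by $g$. Our space has three kinds of unit vectors:

- $\mathbf e_{\beta,\chi}$ for each bucket and color,
- $\mathbf e'_g$ for each cluster,
- $\mathbf e''_{g,s}$ for each cluster and slot.

Its dimension is $m_0=2kq+k/N\le2r$. Put
$$\lambda=\frac{2\nu}q,\qquad \eta=\frac1{q\nu},\qquad \epsilon_0=62\,\eta\nu^2\lambda,\qquad\epsilon=3\epsilon_0=\frac{372\,\eta\nu^3}{q}.$$

**Definition 2.9.** The instance consists of the following points.

- **Direction points.** For each bucket $\beta$ and color $\chi$,
$$f_{\beta,\chi}=\mathbf e_{\beta,\chi}-\frac1q\sum_{\chi'}\mathbf e_{\beta,\chi'}.$$
- **View points.** For each cluster $g$ and each view $v$, with slot $s$ and color $\chi$,
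$$p_{g,v}=o_g+\eta f_v+\epsilon_0\mathbf e''_{g,s},\qquad\text{where}\quad o_g=\lambda\mathbf e'_g,\quad f_v=\sum_{z\in v}\ \sum_{\beta\in B_z}f_{\beta,\chi}.$$

The points $o_g$ are not themselves part of the instance. Note that $\sum_\chi f_{\beta,\chi}=0$, and that $f_v$ is a sum of at most $\nu^2$ direction points.

All coordinates lie in $[-1,1]$. The affine map $x\mapsto(\mathbf 1+x,\mathbf 1-x)/(2m_0)$ sends our points to nonnegative vectors of unit $\ell_1$-norm, and these are the rows of $M'$. The map divides all distances by $m_0$. We apply it also to the points $o_g$ and divide $\epsilon$ by $m_0$. In the analysis we can therefore work with the original points.

### 2.3 Completeness and Soundness

**Lemma 2.10 (Completeness).** *Suppose that the conclusion of Lemma 2.6 holds. Then some set $S$ of at most $r$ points of the instance is $(\epsilon/3)$-robust simplicial, and its convex hull is within $\epsilon$ of every point of the instance and of every $o_g$.*

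**Proof:** Let $S$ consist of all direction points together with the points $p_{g,v}$ for the chosen views $v$. Then $|S|=kq+(k/N)qN\le r$.

Ignore the coordinates $\mathbf e''$ for now. Since $\sum_\chi f_{\beta,\chi}=0$,
$$o_g=\frac1{qN}\sum_{v\text{ chosen}}p_{g,v}+\frac\eta{qN}\sum_z\sum_{\beta\in B_z}\sum_\chi(m_z-m_{z,\chi})f_{\beta,\chi}.$$
The coefficients are nonnegative and their total is between $1$ and $1+30\eta\nu^2$. Adding $\eta f_v$, we see that every view point is a nonnegative combination of $S$ with total weight between $1$ and $1+31\eta\nu^2$.

The view points and the points $o_g$ have norm at most $\lambda+2\eta\nu^2=2\lambda$. Dividing a combination by its total weight therefore moves it by at most $62\eta\nu^2\lambda=\epsilon_0$. Restoring the coordinates $\mathbf e''$ adds at most $2\epsilon_0$ to the distance.

For robustness, each view point in $S$ has the value $\epsilon_0$ in a coordinate where all other points of $S$ vanish. The point $f_{\beta,\chi}$ has the value $1-1/q$ in coordinate $(\beta,\chi)$, where all other points have value at most $\nu/q$. The difference exceeds $\epsilon_0$. ∎

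Let $W$ have the rows $S$, and obtain $M$ by moving each row of $M'$ to a nearest point of the convex hull of $S$. This is the separable factorization required in Theorem 2.2.

**Lemma 2.11 (Soundness).** *Suppose that the conclusions of Lemma 2.7 and Claim 2.8 hold. For every set $T$ of at most $R$ points of the instance, some $o_g$ is at distance more than $(\rho+1)\epsilon$ from the convex hull of $T$.*

**Proof:** Some cluster $g$ contributes at most $RN/k$ view points to $T$. By (3), the corresponding views number at most $r$ and contain at most $\nu RN/k\le k/2$ items.

Give these items lists by Lemma 2.7 and distinct buckets by Claim 2.8. Let $\Pi$ be the set of pairs $(\beta(z),\chi)$ such that $z$ lists $\chi$, and put
$$\theta=\mathbf e'_g-\sum_{(\beta,\chi)\in\Pi}\mathbf e_{\beta,\chi}.$$
Then $\|\theta\|_\infty=1$ and $\langle\theta,o_g\rangle=\lambda$. Each bucket occurs in at most $\nu$ pairs of $\Pi$, so
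$$\langle\theta,f_{\beta,\chi}\rangle\le\nu/q-\mathbf 1[(\beta,\chi)\in\Pi].$$

We now bound $\langle\theta,\cdot\rangle$ on $T$.

- A direction point has value at most $\nu/q=\lambda/2$.
- A view point of another cluster has value at most $\eta\nu^3/q\le\eta/2$.
- For a point of $T$ in cluster $g$, the sum $f_v$ has a term indexed by a pair in $\Pi$. Its value is thus at most $\lambda+\eta(\nu^3/q-1)\le\lambda-\eta/2$.

Since $\eta\le\lambda$, all these values are at most $\lambda-\eta/2$. Hence $o_g$ is at distance at least $\eta/2$ from the convex hull of $T$. On the other hand, (3) gives $(\rho+1)\epsilon\le744\rho\eta\nu^3/q=O(\eta/\sqrt\nu)<\eta/2$. ∎

This proves Theorem 2.2.

### 2.4 Choosing the Parameters

Given an $(R,\rho)$-selection algorithm, run it on the output of the reduction and stop it at its time bound. Accept if it returns at most $R$ rows whose convex hull is within $(\rho+1)\epsilon$ of every $o_g$. This test is a set of linear programs.

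We accept satisfiable formulas with probability at least $0.6$ and far formulas with probability $o(1)$. A constant number of repetitions gives a bounded-error algorithm. It remains to bound its running time.

**Proof of Theorem 1.3:** Take $d\ge32/\delta$, and let $r$ be the least power of two with $r^{c-\delta/2}\ge N$. Then $L=O(\log N)$. Since $c\le1$, we have $\nu\le N^{2/d}\le r^{\delta/16}$. With $R=\lfloor r^a\rfloor$,
$$\frac r{\nu^4\sqrt{RN}}\ge\frac{r^{\,b+\delta/4}}{\nu^4}\ge r^b,$$
so Theorem 2.2 applies with $\rho=r^b$. The total time is
$$2^{O(\nu^2r^{c-\delta})}\le2^{O(r^{c-7\delta/8})}=2^{N^{1-\Omega(1)}},$$
which contradicts Theorem 2.1. ∎

**Proof of Theorem 1.4:** Take $d=4$ and $L=\lceil N^{1/40}\rceil$. Then $\nu=O(N^{0.45})$, and $\nu^4\sqrt N=O(N^{2.3})\le L^{100}$. So Theorem 2.2 applies with $R=\lfloor r^a\rfloor$ and $\rho=r^{1-a/2}/L^{100}\ge1$. The total time is $2^{O(N^{0.9})}$, which contradicts Theorem 2.1. ∎

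## 3 Row Selection in Subexponential Time

Here we prove Theorem 1.5. Hidden constants may depend on $b$. We may assume that $r$ is sufficiently large, since otherwise exhaustive search takes polynomial time. We may also assume that $\rho\le r$ and $R\le r^2$, since larger values still give $t=1$. Note that $t\le r$.

We first find a solution that has a polylogarithmic factor too many rows, and then remove the excess. The running times below are expectations. Stopping at three times the expected time gives the theorem.

### 3.1 Slack Functions and Covers

Rescale the rows so that $2\epsilon=1$. A probability vector $\lambda$ on $[n]$ is a *$D$-representation* of row $i$ if $\|x_i-\sum_j\lambda_jx_j\|_1\le D$.

Let $S\subseteq[n]$ index the unknown anchors. We view $A$ as an $n\times n$ stochastic matrix supported on the columns $S$. By the triangle inequality, its row $A^i$ is a $1$-representation of row $i$. Errors add when representations are composed.

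A *slack function* has the form $\ell(j)=\ell_0+\langle\theta,x_j\rangle$, where $\|\theta\|_\infty\le1$ and $\ell(j)\ge0$ for all $j$. It is *tight* if it vanishes at some row. The slack functions form a convex set described by linear inequalities. Writing $\ell(\lambda)=\sum_j\lambda_j\ell(j)$, we have $|\ell(\lambda)-\ell(i)|\le D$ for every $D$-representation $\lambda$ of row $i$.

**Definition 3.1.** A set $T$ of rows with radii $w_z\ge0$ is a *cover* if every tight slack function has $\ell(z)\le w_z$ for some $z\in T$.

**Claim 3.2.** *A set $T$ is a cover if and only if for every row $i$ there is a distribution $\mu$ on $T$ with $\|x_i-\sum_z\mu_zx_z\|_1\le\sum_z\mu_zw_z$.*

**Proof:** By the minimax theorem, the least possible difference between the two sides is
$$\max_{\|\theta\|_\infty\le1}\ \min_{z\in T}\ \big(\langle\theta,x_z-x_i\rangle-w_z\big).$$
The maximum of this over $i$ equals $\max_{\ell\text{ tight}}\min_z(\ell(z)-w_z)$. ∎

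So covers can be recognized by linear programming, and the error of a cover is at most its largest radius.

We use the $\varepsilon$-net theorem [12, 5]. It states that in a set system of VC-dimension $v$, a sample of $O(\eta^{-1}(v\log(2/\eta)+\log(1/\phi)))$ independent points meets all sets of measure at least $\eta$, except with probability $\phi$.

**Lemma 3.3.** *There is an absolute constant $C_0$ with the following property. Let $p$ be a distribution on rows and let $\eta\ge r^{-2}$. Draw at least $C_0r\ln r/\eta$ independent rows from $p$. Except with probability $r^{-10r}$, for every slack function $\ell$ and every $E$ with $p(\ell\le E)\ge\eta$, some sampled row has $\ell\le E+2$.*

**Proof:** The set $\{j:\ell(A^j)\le E+1\}$ contains $\{\ell\le E\}$ and is contained in $\{\ell\le E+2\}$. Such sets are cut out by halfspaces from the points $A^j\in\mathbb R^S$, so they have VC-dimension at most $r+1$. ∎

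**Corollary 3.4.** *In polynomial time we can find a set $K$ of at most $r^3$ rows that is a cover with radius $4$.*

**Proof:** Use linear programming, as in [3], to find $y\ge0$ with $\sum_jy_j=r$ and, for each row $i$, a $1$-representation $\lambda^i\le y$. The matrix $A$ shows that this is feasible.

If a slack function $\ell$ vanishes at $i$, then $\lambda^i(\ell\le2)\ge1/2$. So the distribution $p=y/r$ has $p(\ell\le2)\ge1/(2r)$. Apply Lemma 3.3, and repeat until the sample is a cover. ∎

### 3.2 Stable Rows

We now identify a set of rows that it suffices to cover, and whose anchors are interchangeable in a weak sense. Define the constants
$$G=\lceil2/b\rceil,\qquad\beta=\frac1{10G},\qquad\kappa=\left\lceil\frac6{b\beta}\right\rceil,\qquad D_k=4(4G)^k,\qquad D=D_\kappa .$$
Also put $h=\lceil(3\ln r+1)/\kappa\rceil+1$ and $\Gamma=\lceil D(3\ln r+1)\rceil$. For large $r$ we have $h+2\le\beta\ln\rho$.

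For $0\le k\le\kappa$, let row $j$ of the matrix $P_k$ be the $D_k$-representation of row $j$ that is supported on $K$ and has maximum entropy. It exists by Corollary 3.4. For $j\in K$, use convex programming to compute a rational $H_k(j)\ge0$ that is at most this entropy and within $1$ of it. Thus $H_k(j)\le3\ln r$.

**Definition 3.5.** For $k<\kappa$, a row $i\in K$ is *$k$-stable* if every $D_{k+1}$-representation $\lambda$ of $i$ supported on $K$ satisfies $\sum_j\lambda_jH_k(j)\ge H_{k+1}(i)-h$. A row is *stable* if it is $k$-stable for some $k$.

Stability can be tested by linear programming.

**Lemma 3.6.** *For every tight slack function $\ell$ there is a stable row $i$ with $\ell(i)\le\Gamma$.*

**Proof:** Let $\Phi_k=\min_{j\in K}\,(H_k(j)+\ell(j)/D)$. Some row of $K$ has $\ell\le4$, so $0\le\Phi_k\le3\ln r+1$. Hence $\Phi_{k+1}-\Phi_k\le h-1$ for some $k<\kappa$.

Let $i$ attain $\Phi_{k+1}$. Then $\ell(i)\le\Gamma$, and every $\lambda$ as in Definition 3.5 satisfies
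$$\sum_j\lambda_jH_k(j)\ge\Phi_k-\frac{\ell(\lambda)}D\ge\Phi_{k+1}-(h-1)-\frac{\ell(i)}D-1=H_{k+1}(i)-h.\qquad∎$$

Let $Q_k=P_k^2A$. We use this matrix only in the analysis, as a Markov chain on the anchors.

**Lemma 3.7.** *Let $i$ be $k$-stable and put $\pi_g=A^iQ_k^g$ for $0\le g\le G$. Each $\pi_g$ is a $D$-representation of $i$. If $g<G$, $s\sim\pi_g$ and $s'\sim Q_k(s,\cdot)$, then*
$$\Pr\big[Q_k(s,s')>\rho\,\pi_{g+1}(s')\big]\le\beta .$$

**Proof:** Write the step from $s$ to $s'$ as $s\to X\to X'\to s'$, using $P_k$, $P_k$ and $A$ in turn. All the distributions involved represent $i$ with error at most $1+G(2D_k+1)\le D_{k+1}$. The laws of $X$ and $X'$ are supported on $K$.

Hence the entropy of $X'$ is at most $H_{k+1}(i)+1$. By stability, its conditional entropy given $X$ is at least $H_{k+1}(i)-h$. By data processing, the mutual information of $s$ and $s'$ is at most $h+1$.

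This mutual information is $\mathbb E\ln V$, where $V=Q_k(s,s')/\pi_{g+1}(s')$. We have $\mathbb E[1/V]\le1$ and $\max(\ln V,0)\le\ln V+1/V$. Markov's inequality now gives $\Pr[V>\rho]\le(h+2)/\ln\rho\le\beta$. ∎

### 3.3 A Linear Program over Sets of Rows

Put $E=2(\Gamma+D)/\beta^2$ and $\Delta=\rho(E+2)=O(\rho\log r)$. Let $\Lambda\ge\Delta$ be a parameter, to be fixed in Section 3.4.

**Definition 3.8.** A set $Z$ of rows is *safe* if there is an injection $z\mapsto s(z)$ from $Z$ to $S$ such that every slack function with $\ell(s(z))\le\Delta$ has $\ell(z)<\Lambda$.

Informally, each row of a safe set can replace an anchor of its own. In particular $|Z|\le r$.

**Lemma 3.9.** *There is a $\tau=O(\log^2r)$, independent of $\Lambda$, with the following property. Given a safe set $Z$, put $r'=r-|Z|$. In time $|M'|^{O(t)}$ we can find a set $T$ of at most $\tau r'R/r$ rows such that $Z$ with radius $\Lambda$ and $T$ with radius $\Delta$ together form a cover.*

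**Proof:** Let $S'=S\setminus s(Z)$, so that $|S'|\le r'$. Call a stable row $i$ *active* if some slack function has $\ell(i)\le\Gamma$ and $\ell\ge\Lambda$ on $Z$. This can be tested by linear programming. Such a function exceeds $\Delta$ on $S\setminus S'$. So every $D$-representation $\pi$ of an active row satisfies
$$\pi(S\setminus S')\le(\Gamma+D)/\Delta\le\beta. \tag{4}$$

Let $\mathcal L_i$ be the convex set of slack functions with $\ell(i)\le\Gamma$. By Lemma 3.6, it suffices to ensure that for every active $i$, each $\ell\in\mathcal L_i$ is at most $\Delta$ somewhere on $T$. If $r'=0$, then (4) applied to $A^i$ shows that no row is active, and we take $T=\emptyset$. So assume $r'\ge1$.

A *piece* is a set $F$ of at most $t$ rows. It *serves* $i$ if some $D$-representation of $i$ puts mass at least $\beta/(3\rho)$ on $F$. In that case every $\ell\in\mathcal L_i$ has
$$\min_F\ell\le3\rho(\Gamma+D)/\beta\le\Delta .$$
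We determine by linear programming which pieces serve which rows.

Our program has a weight $\omega_F\ge0$ for each piece and a vector $y\ge0$ with $\sum_jy_j=r'$. For each active $i$ it also has a $D$-representation $\lambda^i$ of $i$ and a vector $\xi^i$, subject to
$$0\le\xi^i\le\lambda^i,\qquad\xi^i\le\frac y{\rho t},\qquad\sum_j\xi^i_j+\sum_{F\text{ serves }i}\omega_F\ge2\beta^2 .$$
The objective is to minimize $\sum_F|F|\,\omega_F$.**Claim 3.10.** *The program has a solution of value at most $\kappa(1+\log_2t)\,r'$.*

**Proof:** Take any admissible $y$ with $y\ge1$ on $S'$.

For $s\in S'$, $k<\kappa$ and a power of two $u\le t$, define a random piece $F_{s,k,u}$ as follows. Divide $[0,1)$ into intervals of lengths $Q_k(s,s')$, one for each anchor $s'$. Place $u$ marks at spacing $1/u$, with a uniformly random offset. The piece consists of the anchors whose intervals are marked. Set
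$$\omega_F=\sum_{s,k,u}\frac1u\Pr[F_{s,k,u}=F].$$
Since $|F_{s,k,u}|\le u$, the objective is at most the stated value.

Fix an active row $i$ that is $k$-stable. Write $Q=Q_k$ and take $\pi_0,\dots,\pi_G$ from Lemma 3.7. Suppose first that some $\pi_g$ puts mass at least $\beta$ on the anchors $s\in S'$ with $\pi_g(s)\le1/(\rho t)$. Then we take $\lambda^i=\pi_g$ and let $\xi^i$ be its restriction to these anchors, which satisfies the constraints.

Otherwise take $\lambda^i=\pi_0$ and $\xi^i=0$. Run the chain $Q$ from $s_0\sim\pi_0$ to obtain $s_0,\dots,s_G$. By (4) and Lemma 3.7, with probability at least $1-(3G+2)\beta\ge1/2$, every state and every step satisfies
$$s_g\in S',\qquad\pi_g(s_g)>\frac1{\rho t},\qquad Q(s_g,s_{g+1})\le\rho\,\pi_{g+1}(s_{g+1}).$$
Since $\rho^G\ge r^2\ge\rho t$, such a trajectory has a step with $\pi_{g+1}(s_{g+1})\ge\pi_g(s_g)/\rho$. Fix a $g$ for which this occurs on such a trajectory with probability at least $1/(2G)=5\beta$. Define
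$$\vartheta_s=\frac1\rho\max\Big(\pi_g(s),\frac1t\Big),\qquad Y_s=\{s':\pi_{g+1}(s')\ge\vartheta_s,\ \ Q(s,s')\le\rho\,\pi_{g+1}(s')\}.$$
Then $\sum_{s\in S'}\pi_g(s)Q(s,Y_s)\ge5\beta$. So the set $S''=\{s\in S':Q(s,Y_s)\ge2\beta\}$ has $\pi_g(S'')\ge3\beta$.

Fix $s\in S''$, and let $u$ be the largest power of two not exceeding $1/(\rho\vartheta_s)=\min(1/\pi_g(s),t)$. The number of marks that fall in $Y_s$ is at most $u$ and has mean at least $2\beta u$. It is therefore at least $\beta u$ with probability at least $\beta$. A single $s'\in Y_s$ receives at most
$$1+uQ(s,s')\le\Big(\frac1{\vartheta_s}+u\rho\Big)\pi_{g+1}(s')\le3u\rho\,\pi_{g+1}(s')$$
marks. Hence with probability at least $\beta$ we have $\pi_{g+1}(F_{s,k,u})\ge\beta/(3\rho)$, and then this piece serves $i$.

So $s$ contributes at least $\beta/u\ge\beta\pi_g(s)$ to the weight of the pieces serving $i$. Summing over $S''$ gives at least $3\beta^2$. ∎

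We now round an optimal solution. Let $C_2$ be a large constant. Add each piece $F$ to $T$ independently with probability $\min(1,C_2\omega_F\ln r)$. Also add a *sample* of $n_1=\lceil C_2r'(R/r)\ln r\rceil$ independent rows from $p=y/r'$. With probability at least $3/4$, the size of $T$ is $O(r'(R/r)\log^2r)$.

Fix an active row $i$. If the pieces serving $i$ have weight at least $\beta^2$, then one of them is added, except with probability $r^{-10}$.

Otherwise $\xi^i$ has mass at least $\beta^2$. Every $\ell\in\mathcal L_i$ has $\lambda^i(\ell>E)\le\beta^2/2$, and therefore
$$p(\ell\le E)\ge\eta:=\frac{\beta^2\rho t}{2r'}.$$
Call the sample *bad* if some $\ell\in\mathcal L_i$ exceeds $\Delta$ on all of it.

Suppose that $\rho$ independent samples are all bad. The average of their $\rho$ witnesses lies in $\mathcal L_i$ and exceeds $\Delta/\rho=E+2$ on all $\rho n_1$ sampled rows. By the definition of $t$,
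$$\rho\,n_1\eta\ge\frac{C_2\beta^2}2\cdot\frac{\rho^2tR}r\ln r\ge C_0\,r\ln r .$$
So Lemma 3.3 gives $\Pr[\text{bad}]^\rho\le r^{-10r}$. Since $\rho\le r$, it follows that $\Pr[\text{bad}]\le r^{-10}$.

There are at most $r^3$ active rows, so the rounding succeeds with probability at least $1/2$. We check the result using Claim 3.2 and repeat if necessary. ∎

### 3.4 Removing the Extra Rows

Put $G'=\lceil\log_{8/7}\tau\rceil$ and $\Lambda=5\cdot10^{G'}\Delta$. In a cover $Z\cup T$, call a row $z\in T$ *essential* if deleting it and multiplying all other radii by $4$ does not leave a cover.

The algorithm starts with $Z=\emptyset$ and works in phases. A phase obtains $T$ from Lemma 3.9 and discards from it any rows of $Z$. It then repeats the following steps.

1. If $|T|\le r'R/r$, output $Z\cup T$.
2. Otherwise, if some $z\in T$ is essential, add it to $Z$ and begin a new phase, with the radii reset.
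3. Otherwise, delete at least an eighth of $T$ by Lemma 3.12 below, and multiply all radii by $10$.

Step 3 is executed at most $G'$ times in a phase. So the rows of $T$ always have a common radius $\Delta'\in[\Delta,10^{G'}\Delta]$, and the rows of $Z$ have radius at least $\Lambda\ge\Delta'$.

**Lemma 3.11.** *If $z$ is essential, then $Z\cup\{z\}$ is safe.*

**Proof:** Some tight slack function has $\ell(z')>4w_{z'}$ for all $z'\ne z$ in the cover. Since $\ell$ is tight, some anchor $s$ has $\ell(s)\le1$. This anchor is not in $s(Z)$, because $\ell>\Lambda$ on $Z$.

Let $\ell'$ be any slack function with $\ell'(s)\le\Delta$. The slack function $(\ell+\ell')/2$ has minimum at most $\Delta$. Subtracting this minimum and using the cover, we find a $z'$ with
$$\ell(z')+\ell'(z')\le2(w_{z'}+\Delta)\le4w_{z'}.$$
This forces $z'=z$, so $\ell'(z)\le4\Delta'<\Lambda$. We may therefore set $s(z)=s$. ∎

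**Lemma 3.12.** *If no row of $T$ is essential, then in polynomial time we can delete at least $|T|/8$ rows of $T$ so that the remaining rows of $Z\cup T$, with their radii multiplied by $10$, form a cover.*

**Proof:** By Claim 3.2, for each $z\in T$ we can compute a distribution $\mu^z$ on the other rows of the cover such that every slack function satisfies
$$\sum_{z'}\mu^z_{z'}\big(\ell(z')-4w_{z'}\big)\le\ell(z). \tag{5}$$
Put each row of $T$ in a set $Y_0$ independently with probability $1/4$, and let $Y=\{z\in Y_0:\mu^z(Y_0)\le1/2\}$. By Markov's inequality, $\mathbb E|Y|\ge|T|/8$. As $|Y|$ is an integer between $0$ and $|T|$, an expected $O(|T|)$ trials give $|Y|\ge|T|/8$. We delete $Y$.

Suppose that a tight slack function has $\ell(z')>10w_{z'}$ for all remaining $z'$. The old cover then provides a $z\in Y$ with $\ell(z)\le\Delta'$. But $\mu^z(Y)\le1/2$, so the left side of (5) exceeds $\frac12\cdot6\Delta'-\frac12\cdot4\Delta'=\Delta'$. This is a contradiction. ∎

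**Proof of Theorem 1.5:** The set $Z$ stays safe, so there are at most $r+1$ phases. Each takes time $|M'|^{O(t)}$. The output has at most $|Z|+(r-|Z|)R/r\le R$ rows. It is a cover with radii at most
$$10^{G'}\Lambda=O(\tau^{35}\Delta)=O(\rho\log^{71}r).$$
By Claim 3.2, its error in the original units is $O(\epsilon\rho\log^{71}r)$. ∎

## Concluding Remarks

Under randomized ETH, and for polynomial values of $R$ and $\rho$, the cost of selecting anchors without good conditioning is now known up to an arbitrarily small power of $r$ in the exponent. Roughly, halving the error requires either four times as many rows or four times the exponent.

The restriction to rows of the input is needed for our lower bounds. The hard instances become easy if an algorithm may output the points $o_g$, which are close to averages of rows whenever the formula is satisfiable. For unrestricted nonnegative factorization, different upper and lower bounds are known [1, 16, 18, 19].

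Our instances have noise that is inverse polynomial in $r$, and a number of rows that is superpolynomial in $r$. Does the same trade-off hold when $n$ is polynomial in $r$? Can the polynomial-time threshold be proved, up to a factor $r^{o(1)}$, assuming only $\mathrm P\ne\mathrm{NP}$?
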